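# A $K^{3/2}/\sqrt{T}$ Pilot Threshold for Joint Channel-and-Data Estimation with Low-Precision ADCs: An Efficient Receiver and a Matching Low-Degree Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint channel-and-data (JCD) estimation is meant to save pilots in quantized large multiple-input multiple-output (MIMO) systems. We study how many it can save at low complexity. The system has $K$ users, proportionally many antennas, i.i.d. Rayleigh fading, a fixed noise level, uncoded QAM symbols, and symmetric analog-to-digital converters (ADCs) of any resolution, including one bit. A block contains $T_1$ random pilot slots and $T_2$ data slots. For $K^{1+\epsilon}\le T_2\le K^{2-\epsilon}$ we locate a threshold at $T_1\asymp K^{3/2}/\sqrt{T_2}$, up to a constant factor. Above it, an explicit polynomial-time receiver estimates the channel with vanishing mean-square error. Below it, no polynomial of degree up to $K^{\epsilon/120}$ in the ADC outputs is asymptotically better than the estimate zero, for either the channel or the data. For $T_2\ge K^{2+\epsilon}$, only $K^\epsilon$ pilots are needed in polynomial time. The converse concerns low-degree polynomials, not all efficient algorithms.

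## I. Introduction

Low-precision ADCs make very large antenna arrays affordable, but they make training expensive. Wen, Jin, Wong, Wang and Wu [1], [2] proposed using the unknown payload to help estimate the channel. They adapted bilinear message passing [3] to quantized outputs and predicted the Bayes-optimal error by the replica method, following [4]. Their motivation was that JCD estimation should need few pilots. How few remained open. Replica equations of this type are now known not to be exact at extensive rank [5], and Section V shows that those of [1] predict no pilot threshold at all.

Several lines of work bear on the question. In semi-blind estimation, the received covariance determines the channel up to a unitary matrix, which the pilots can then resolve [6]. Cramér–Rao bounds for large systems are given in [7], but they do not address computation. Without pilots, noise or quantization, the problem is independent component analysis (ICA). Auddy and Yuan [8] showed that ICA needs order $K$ samples statistically and about $K^2$ samples for low-degree methods. Anandkumar, Ge and Janzamin [9] analyzed ICA started from estimates that already have constant accuracy, using a superlinear number of samples. Richard and Montanari [10] showed that side information helps in tensor PCA. To our knowledge, no earlier result gives the pilot requirement of an efficient receiver for $T_1\ll K$ and $T_2\ll K^2$, even without quantization.

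We show that, within the low-degree framework, the governing quantity is $T_1^2T_2/K^3$. Our receiver is a fourth-cumulant power iteration in the tradition of FastICA [11]. It starts from a pilot estimate whose correlation with the channel tends to zero, and it works through one-bit ADCs. Our converse starts from the cumulant inequality of Schramm and Wein [12]. The main work is to bound those cumulants when all $K$ users are non-Gaussian and their channels are coupled by an unknown unitary matrix.

## II. System Model

We use the block-fading uplink of [1] with unit powers. There are $K$ users and $N$ antennas, with $N/K\to\alpha\in(0,\infty)$. For convenience $4$ divides $N$. The receiver observes
$$\widetilde Y=\mathsf Q_c(Y),\qquad Y=AX+\sigma W,\qquad A=H/\sqrt K, \tag{1}$$
where $H$ and $W$ have i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries and $\sigma>0$ is fixed. The map $\mathsf Q_c$ applies a scalar quantizer $\mathsf Q$ to each real and imaginary part. The quantizer is nondecreasing, nonconstant, finitely valued, and odd away from its thresholds. The one-bit and uniform quantizers are examples.

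Write $X=[X_1\ X_2]$, with $T_1$ known pilot columns and $T_2$ data columns. The data are i.i.d. uniform on a finite constellation that is invariant under multiplication by $\mathsf j=\sqrt{-1}$ and satisfies
$$\mathsf E|x|^2=1,\qquad \kappa:=\mathsf E|x|^4-2\ne0 .$$
This includes QPSK and square QAM. *Random pilots* are i.i.d. with the same law. The errors are
$$\mathsf{mse}_H=\frac{\mathsf E\|\widehat H-H\|_F^2}{NK},\qquad \mathsf{mse}_X=\frac{\mathsf E\|\widehat X_2-X_2\|_F^2}{KT_2}.$$
The estimate zero has error $1$. A pilot-only channel estimate has $\mathsf{mse}_H\ge1-T_1/K$.

A *degree-$D$ receiver* is one whose output entries are polynomials of degree at most $D$ in the real and imaginary parts of $\widetilde Y$. The coefficients may depend arbitrarily on $X_1$. This is a standard model for efficient estimation [12].

Constants $c,C>0$ depend only on $\alpha$, $\sigma$, $\mathsf Q$ and the constellation, and may change from line to line. Joint cumulants are written $\operatorname{cum}$.

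## III. JCD Estimation

Split the antennas into four groups of size $n=N/4$, and put $\vartheta=n/K$. For $y\in\mathbb C^N$, let $y^{(p)}$ be its part on group $p$, conjugated when $p$ is even. For two received columns $y,y'$, define the tensor
$$\mathbf C(y,y')=y^{(1)}\otimes\Big(y^{(2)}\otimes y^{(3)}\otimes y^{(4)}-y^{(2)}\otimes y'^{(3)}\otimes y'^{(4)}-y'^{(2)}\otimes y'^{(3)}\otimes y^{(4)}\Big).$$
Given $H$, a received column has the same law after multiplication by $\mathsf j$. For two different data slots, $\mathbf C$ therefore has conditional mean
$$\mathbf B=\operatorname{cum}\big(y^{(1)},y^{(2)},y^{(3)},y^{(4)}\mid H\big).$$
Brackets denote contraction. Thus $\mathbf B[v_1,v_2,v_3]$ is the vector obtained by contracting mode $p$ with $\bar v_p$ for $p=1,2,3$. Let $b=\mathsf E[\bar G\,\mathsf Q_c(G+\sigma G')]>0$ be the Bussgang gain, where $G,G'$ are independent $\mathcal N_{\mathbb C}(0,1)$.

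Fix a user $k$. Let $a$ be column $k$ of $A$, and put $a_p=a^{(p)}$. For large constants $C_0,C_1$, set
$$s_0=\frac{C_0K}{T_1},\qquad s_j=\max\{2,\,2^{1-2^j}s_0\},\qquad n_j=\Big\lceil \frac{C_1Ks_j^3}{s_{j+1}}\Big\rceil .$$
Let $J=O(\log\log K)$ be the first index with $s_J=2$. The receiver keeps estimates $v_p$ of $a_p$ for $p=1,\dots,4$.

1. **Initialization.** Let $v_p$ be the average of $(\widetilde y_t\bar X_{kt})^{(p)}/b$ over the $p$-th quarter of the pilot slots.
2. **Rounds $j=0,\dots,J-1$.** For each $p$, take $n_j$ fresh pairs of data slots. The new $v_p$ is the average of $\mathbf C/(\kappa b^4\vartheta^3)$ over these pairs, contracted with the three old vectors $v_{p'}$, $p'\ne p$.
3. **Output.** Run one more round with $\lfloor T_2/16\rfloor$ fresh pairs for each $p$. Reassemble the column and project it onto the ball of radius $2\sqrt\alpha$.

All users use the same slots. The total cost is $O(NK(T_1+T_2))$ operations. Before the final projection, the estimate is a polynomial of degree $(\log K)^{O(1)}$.

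The scaling can be read from one round. Inputs with noise energy $s\ge1$ give an output with noise energy of order $Ks^3/T_2$. The pilots give $s\asymp K/T_1$, so the first round makes progress when $T_1^2T_2\gtrsim K^3$.

## IV. Performance Analysis

**Theorem 1 (achievability).** *Fix $\epsilon>0$ and use random pilots. If $K^{1/2+\epsilon}\le T_1\le K$ and $T_1^2T_2\ge CK^3$, then the receiver of Section III has*
$$\mathsf{mse}_H\le CK/T_2+o(1).$$

The converse allows deterministic pilots. Let $P$ be the orthogonal projector onto the column space of $X_1$.

**Theorem 2 (converse).** *Let $q\ge\max_kP_{kk}$ and $D\ge1$. Put $D_*=D^2\log K$ for quantized outputs, and $D_*=D$ if the receiver sees $Y$ itself. If $K$ is large and*
$$T_2q^2\le cK,\qquad D_*\le c\,\min\{1/q,\,Kq^2\}^{1/27},$$
*then every degree-$D$ receiver has $\mathsf{mse}_H\ge1-Cq$ and $\mathsf{mse}_X\ge1-Cq$.*

**Theorem 3 (long blocks).** *Fix $\epsilon>0$ and use random pilots. If $T_2\ge K^{2+\epsilon}$ and $T_1\ge K^\epsilon$, then a polynomial-time receiver has $\mathsf{mse}_H\to0$.*

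The proofs are in the appendices. The first two theorems combine as follows.

**Corollary 1 (pilot threshold).** *Use random pilots, and let $K^{1+\epsilon}\le T_2\le K^{2-\epsilon}$.*

*(a) If $T_1\ge CK^{3/2}/\sqrt{T_2}$, the receiver of Section III has $\mathsf{mse}_H\to0$. For fixed $\mu>0$, the linear detector $F(A)=(A^*A+\mu I)^{-1}A^*$ then behaves as with perfect channel knowledge:*
$$\frac1{KT_2}\big\|F(\widehat A)\widetilde Y_2-F(A)\widetilde Y_2\big\|_F^2\to0\quad\text{in probability}.$$

*(b) If $T_1\le cK^{3/2}/\sqrt{T_2}$, every receiver of degree at most $K^{\epsilon/120}$ has $\mathsf{mse}_H,\mathsf{mse}_X\ge1-C\sqrt{K/T_2}$ for large $K$.*

*Proof.* For (a), apply Theorem 1, using at most $K$ pilots. The matrix $F(A)$ is a block of the Lipschitz function $s/(s^2+\mu)$ applied to the Hermitian dilation of $A$. Hence $F$ is Lipschitz in Frobenius norm. Also $\|\widetilde Y_2\|\le C\sqrt{T_2}$ with high probability, by Lemma 1 below and the norm bound for independent sub-Gaussian columns [13].

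For (b), $X_1^*X_1\succeq (K/2)I$ except with exponentially small probability [13]. Then $P_{kk}\le CT_1/K$. Apply Theorem 2 with $q$ a small multiple of $\sqrt{K/T_2}$. ∎

## V. Consequences and Scope

*Pilot exponent.* Let $T_2=K^\gamma$. Consistent pilot-only estimation needs at least $(1-o(1))K$ pilots for every $\gamma$. For $1<\gamma<2$, the threshold of Corollary 1 has order $K^{(3-\gamma)/2}$. For $\gamma>2$, any positive power of $K$ suffices. The exponent therefore falls from $1$ to $1/2$ and then jumps to $0$. The ADC resolution affects the constants in Corollary 1 but not the exponent.

*Proportional regime.* Let $T_t/K=\beta_t$ be fixed, as in [1], with $\beta_1\le1$. If $\beta_1^2\beta_2\ge C$, Theorem 1 gives $\mathsf{mse}_H\le C/\beta_2+o(1)$ at any resolution. If $\beta_1^2\beta_2\le c$ and the outputs are unquantized, Theorem 2 gives $\mathsf{mse}_H\ge1-C/\sqrt{\beta_2}$ for degrees up to $c\beta_2^{1/54}$.

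*The replica prediction.* The equations of [1, Proposition 1] give
$$\tilde q_H=\beta_1\chi_1+\beta_2q_X\chi_2,\quad \tilde q_X=\alpha q_H\chi_2,\quad q_H=\frac{\tilde q_H}{1+\tilde q_H},\quad q_X\ge\frac{\tilde q_X}{1+\tilde q_X}.$$
Each $\chi_t$ is a positive continuous function on a compact parameter set, so $\chi_t\ge\chi_0>0$. For $\beta_1>0$, every solution has $q_H>0$ and
$$\frac1{q_H}\le1+\frac1{\beta_2\chi_0}\Big(1+\frac1{\alpha\chi_0q_H}\Big).$$
The predicted error $1-q_H$ is thus $O(1/\beta_2)$, however small $\beta_1$ is.

For Gaussian data this prediction is false. In the notation of Appendix C, $Z$ is then independent of $O$, so every receiver has $\mathsf{mse}_H\ge1-\beta_1$. For QAM, our results do not determine the Bayes-optimal error. They show that, without quantization, the prediction is out of reach of low-degree receivers when $\beta_2$ is large and $\beta_1^2\beta_2$ is small.

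*Limitations.* The two constants in Corollary 1 do not match. As is usual in this framework, Theorem 2 bounds the error of polynomials themselves, without subsequent clipping. It is informative only when all $P_{kk}$ are small. With quantization, it requires $T_2/K$ to grow at least polylogarithmically in order to match Theorem 1.

## VI. Conclusion

For uncoded QAM and data lengths between $K^{1+\epsilon}$ and $K^{2-\epsilon}$, order $K^{3/2}/\sqrt{T_2}$ random pilots suffice for an efficient JCD receiver, even with one-bit ADCs. Low-degree receivers need this many. Determining the exact constant is the natural next problem.

## Appendix A: The Quantized Cumulant Tensor

Let $g(z)=\mathsf E\,\mathsf Q_c(z+\sigma G)=g_0(\operatorname{Re}z)+\mathsf j\,g_0(\operatorname{Im}z)$. The function $g_0$ is odd and has bounded derivatives of every order. The event
$$\mathcal E_0=\Big\{\|A\|\le C,\ \ \sum_{i,l}|A_{il}|^4\le C\Big\}$$
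has probability tending to one.

**Lemma 1.** *Given $H\in\mathcal E_0$, let $y$ be a quantized data column. Then $\langle u,y\rangle$ is centered and sub-Gaussian with parameter $C\|u\|$. Moreover, $\mathsf E|\langle M,y^{(1)}\otimes y^{(3)}\rangle|^2\le C\|M\|_F^2$, and likewise for groups $2$ and $4$.*

*Proof.* Let $x^l$ be $x$ with its $l$-th symbol changed arbitrarily. Taylor's formula gives, for all $x$ and $u$,
$$\sum_l|\langle u,g(Ax)-g(Ax^l)\rangle|^2\le C\Big(\|A\|^2+\sum_{i,l}|A_{il}|^4\Big)\|u\|^2. \tag{2}$$
By [14, Theorem 6.7], $\langle u,g(Ax)\rangle$ is sub-Gaussian. Given $x$, the vector $y-g(Ax)$ has independent, bounded, centered entries. This proves the first claim. It also bounds the terms of the second claim that contain $y-g(Ax)$.

The remaining term is $\langle M,g(Ax)^{(1)}\otimes g(Ax)^{(3)}\rangle$, which is centered by $\mathsf j$-symmetry. Apply the Efron–Stein inequality, changing one factor at a time. Since $x$ and its resampled version are exchangeable, the unchanged factor may be evaluated at $x$. Then (2) bounds the variance by $C\,\mathsf E\|M\,\overline{g(Ax)^{(3)}}\|^2$ plus the symmetric term. Both are at most $C\|M\|_F^2$. ∎

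In particular, $|\mathbf B[u_1,\dots,u_4]|\le C\prod_p\|u_p\|$ on $\mathcal E_0$. Put
$$\mathbf E=\mathbf B-\kappa b^4\,a_1\otimes a_2\otimes a_3\otimes a_4 .$$
Let $\mathbf E[a_S]$ denote its contraction with $a_p$ in the modes $p\in S$.

**Lemma 2.** *For $|S|\le3$, we have $\mathsf E\|\mathbf E[a_S]\|_F^2\le K^{1-|S|/2+o(1)}$. Moreover, $\mathsf E\|\mathsf E[y\bar x_k\mid H]/b-a\|^2\le CK^{-1/2}$.*

*Proof.* Let $r(z)=g(z)-bz$. For symbol vectors $x,x'$, put $\delta=\|x\|^2/K-1$, define $\delta'$ likewise, and put $\rho=x'^*x/K$. For a standard Gaussian row $h$, let $z=hx/\sqrt K$ and $z'=hx'/\sqrt K$. Gaussian integration by parts gives
$$\mathsf E_h[\bar h_kg(z)]=b_\delta x_k/\sqrt K,\qquad |b_\delta-b|\le C|\delta|. \tag{3}$$
We also have
$$\mathsf E_h[z\bar z']=\rho,\qquad \big|\mathsf E_h[r(z)\overline{r(z')}]\big|\le C(|\rho|+|\delta|+|\delta'|)^3. \tag{4}$$
To see the inequality, expand the real and imaginary parts of $r$ in Hermite polynomials. The even coefficients vanish, and the linear coefficient is $O(|\delta|)$. This gives $C(|\delta\delta'\rho|+|\rho|^3)$ when $\delta,\delta'\ge-1/2$. Otherwise the inequality is trivial.

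For independent $x,x'$, the quantities $\rho,\delta,\delta'$ are $O(K^{-1/2})$ in every $L^p$. Each coordinate in the second claim equals $\mathsf E_x[r(z)\bar x_k]/b$. By (4), its second moment is $O(K^{-3/2})$, which proves that claim.

An entry of $\mathbf E$ involves four distinct antennas, whose noises are independent. It is therefore a function of four independent rows:
$$\Phi=\operatorname{cum}_x\big(g(z_1),\dots,g(z_4)\big)-\kappa b^4\prod_p\xi_p .$$
Here $\xi_p$ is the relevant entry of $a_p$, and quantities with even $p$ are conjugated. For $U\subseteq S$, let $\Phi_U=n^{|U|}\mathsf E_U[\Phi\prod_{p\in U}\bar\xi_p]$, where $\mathsf E_U$ integrates the rows in $U$. By (3),
$$\Phi_U=\vartheta^{|U|}\Big\{\operatorname{cum}_x\big((b_\delta x_k)_{p\in U},(g(z_p))_{p\notin U}\big)-\kappa b^4\prod_{p\notin U}\xi_p\Big\}.$$

Substitute $g=bz+r$ and $b_\delta x_k=bx_k+(b_\delta-b)x_k$, and expand multilinearly. If $U\neq\emptyset$, the term without remainders cancels the subtracted product. If $U=\emptyset$, it leaves a sum over the other $K-1$ users, with second moment $O(K^{-3})$.

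Every other term is a finite combination of products of moments. Write such a product and its conjugate using two independent families of copies of $x$, and integrate over the rows. Let $\varpi$ be the largest of the $|\delta|$'s and of the $|\rho|$'s between the two families. By (3) and (4), each $p\notin U$ contributes $O(\varpi)$ and each $p\in U$ contributes $O(1)$. A remainder contributes a further $O(\varpi^2)$. Hence
$$\mathsf E|\Phi_U|^2\le C\,\mathsf E\varpi^{6-|U|}\le CK^{-3+|U|/2}.$$

Now expand the squared modulus of one entry of $\mathbf E[a_S]$. Group pairs of index tuples by the set $U$ of positions where they differ. This bounds the second moment by
$$\sum_{U\subseteq S}\mathsf E\Big[|\Phi_U|^2\prod_{p\in S\setminus U}n|\xi_p|^2\Big]\le K^{-3+|S|/2+o(1)}.$$
Here we used that $n|\xi_p|^2\le\log^2K$ outside an event of superpolynomially small probability. There are $n^{4-|S|}$ entries. ∎

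## Appendix B: Proof of Theorem 1

Let $\eta=\epsilon/20$. By Lemma 2, with probability $1-o(1)$ the channel lies in $\mathcal E_0$ and satisfies
$$\big|\|a_p\|^2-\vartheta\big|\le K^{-1/4},\qquad \|\mathbf E[a_S]\|_F\le K^{1/2-|S|/4+\eta}, \tag{5}$$
and the initialization has bias at most $K^{-1/4+\eta}$. Fix such an $H$.

We show by induction that, outside events of total probability $o(1)$, the vectors entering round $j$ have the form
$$v_p=a_p+e_p+\zeta_p,\qquad \|e_p\|\le C^jK^{-1/4+\eta},\qquad\|\zeta_p\|^2\le(\vartheta+1)s_j. \tag{6}$$
Here $e_p$ is determined by the slots used before $v_p$ was computed. Given those slots, the four $\zeta_p$ are independent and centered, with covariance at most $(s_j/K)I$. Note that $C^J\le K^\eta$ and $s_j/K\le C_0K^{-1/2-\epsilon}$.

*Fluctuations.* By Lemma 1, the initial covariance is at most $(C/T_1)I\preceq(s_0/K)I$. Under (6), $\|v_p\|^2\le Cs_j$. By Lemma 1 and Hölder's inequality, each summand in round $j$ has covariance at most $Cs_j^3I$. The choice of $n_j$ then gives covariance at most $(s_{j+1}/K)I$.

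Each summand has fourth norm moment at most $CK^2s_j^6$. Therefore the new fluctuation satisfies
$$\operatorname{Var}\|\zeta_p\|^2\le C\big(s_{j+1}^2/K+K^2s_j^6/n_j^3\big)\le Cs_{j+1}^2/K .$$
At initialization the same computation gives $Cs_0^2/T_1$. Chebyshev's inequality yields the last bound in (6), with failure probability $O(K^{-1/2})$ per round.

*Bias.* The conditional mean of the new $v_4$ is
$$a_4\prod_{p=1}^3\frac{\langle v_p,a_p\rangle}{\vartheta}+\frac{\mathbf E[v_1,v_2,v_3]}{\kappa b^4\vartheta^3}, \tag{7}$$
and the other groups are symmetric. With probability $1-O(K^{-\epsilon})$, we have $|\langle\zeta_p,a_p\rangle|\le K^{-1/4}$. The first term of (7) is then $a_4+O(\max_p\|e_p\|+K^{-1/4})$.

Expand the second term using (6). The term $\mathbf E[a_1,a_2,a_3]$ has norm at most $K^{-1/4+\eta}$ by (5). Terms with some $e_p$ and no $\zeta_p$ are $O(\max_p\|e_p\|)$ by Lemma 1.

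Consider a term with $a_p$ in the modes $S$, with $i\ge1$ factors $\zeta$, and with $i'$ factors $e$, so that $|S|+i+i'=3$. By independence, its conditional second moment is at most
$$K^{1-|S|/2+2\eta}\,(C_0K^{-1/2-\epsilon})^{i}\,(K^{-1/2+4\eta})^{i'}\le CK^{-1/2-\epsilon/2}.$$
Its norm is therefore at most $K^{-1/4}$ with probability $1-O(K^{-\epsilon/2})$. This closes the induction.

*Number of slots.* For $j<J$, we have $s_j^3/s_{j+1}\le4s_0^2\,2^{-2^j}$. The first $J$ rounds use
$$8\sum_jn_j\le CKs_0^2\le T_2/2$$
slots, provided the constant in the hypothesis is large enough.

The last round starts from $s_J=2$. Its bias is $o(1)$, and its covariance is at most $(C/T_2)I$. Its mean squared error on the good event is thus $CK/T_2+o(1)$. The final projection does not increase this error, and it makes the exceptional events contribute $o(1)$. Averaging over users completes the proof. ∎

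## Appendix C: Proof of Theorem 2

Write $T=T_2$ and $X=X_2$. Data slots are exchangeable, and extra slots can only help. We may therefore assume $cK/q^2\le T\le2cK/q^2$. The hypotheses then give $K\le T\le K^2$.

### 1) A hidden rotation

Let $P^\perp=I-P$, which has rank $\nu\ge K(1-q)\ge K/2$. Let $V$ be Haar unitary on its range and zero on the range of $P$. Put $O=P+V$.

By unitary invariance we may write $A=A'O$, where $A'$ has the law of $A$ and is independent of $O$. Since $AX_1=A'X_1$, the pair $(A',Y_1)$ is independent of $(O,X)$. Reveal this pair to the receiver and condition on it. The event $\|A'\|>C$ has exponentially small probability and contributes $o(q)$, so we exclude it.

For a small constant $s>0$, we can write
$$Y_2=Y'+\tfrac\sigma2W''',\qquad Y'=A'U+W'',\qquad U=Z+sW',\qquad Z=OX .$$
The three noises are independent. The matrices $W'$ and $W'''$ are standard Gaussian, and $W''$ has column covariance $\frac34\sigma^2I-s^2A'A'^*$. Given $W''$ and $W'''$, a polynomial in $Y_2$ is a polynomial in $U$ of no larger degree.

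### 2) Removing the quantizer

Let $f$ be a degree-$D$ polynomial in $\widetilde Y_2$ with $\mathsf E|f|^2=1$, and put $f^\circ=\mathsf E[f\mid Y']$. Then $f^\circ$ has the same correlation as $f$ with every channel or data entry. We claim that $f^\circ$ is within $1/K$ in $L^2$ of a polynomial in $Y'$ of degree $D'=CD^2\log K$.

The entries of $Y'$ are uniformly sub-Gaussian. So there is a value of $Y'$ with all entries $O(\sqrt{\log K})$ at which $\mathsf E[|f|^2\mid Y']\le4$. Given this value, the real ADC outputs are independent, and each takes each level with probability at least $K^{-C}$. Take the Hoeffding decomposition of $f$ under this product law. It writes $f$ as a sum of at most $K^{CD}$ functions, each depending on at most $D$ real outputs and bounded by $K^{CD}$.

It therefore suffices to approximate $\phi^\circ(y)=\mathsf E\,\phi(y+\sigma'\xi)$ to accuracy $K^{-CD}$. Here $|\phi|\le1$, $\sigma'=\sigma/\sqrt8$, $\xi$ is standard Gaussian in $\mathbb R^D$, and $y$ consists of $D$ real coordinates of $Y'$.

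For $R^2=CD$, Hölder's inequality gives $\mathsf E\,e^{\|y\|^2/(2R^2)}\le2$. Put $\varrho=R/\sqrt{R^2+\sigma'^2}$. In orthonormal Hermite polynomials,
$$\phi^\circ(Rz)=\sum_{\mathbf m}\varrho^{|\mathbf m|}c_{\mathbf m}h_{\mathbf m}(z),\qquad\sum_{\mathbf m}|c_{\mathbf m}|^2\le1 .$$
By Cauchy–Schwarz and Mehler's formula, the squared tail beyond degree $D'$ is at most
$$\varrho^{D'}\sum_{\mathbf m}\varrho^{|\mathbf m|}h_{\mathbf m}(z)^2\le\varrho^{D'}(1-\varrho^2)^{-D/2}e^{\|z\|^2/2}.$$
Since $1-\varrho\asymp1/D$, the claim follows. The approximation changes squared correlations by at most a constant factor and an additive $O(K^{-2})$.

It remains to treat polynomials in $U$ of degree $D'$, where $D'=D$ in the unquantized case. Put $\Lambda=D'+2$. The hypotheses give $\Lambda\le K^{1/54}$.

### 3) Reduction to cumulants

We use the following result of Schramm and Wein [12, Theorem 2.2]. Suppose a real signal $Z$ is observed in independent standard Gaussian noise. Then the projection of a target $h$ onto polynomials of degree at most $D'$ has squared norm at most
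$$\sum_{d\le D'}\frac1{d!}\big\|\operatorname{cum}(h,\underbrace{Z,\dots,Z}_d)\big\|_F^2 .$$
A target that is not a function of $Z$ may be replaced by $\mathsf E[h\mid Z]$.

Passing from $(\sqrt2\operatorname{Re}Z,\sqrt2\operatorname{Im}Z)$ to $(Z^+,Z^-)=(Z,\bar Z)$ is a unitary change of coordinates. Let $\mathcal K_d$ be the array
$$\operatorname{cum}\big(X_{k_0t_0},Z^{\varepsilon_1}_{i_1t_1},\dots,Z^{\varepsilon_d}_{i_dt_d}\big)$$
over all indices and signs. We will prove
$$\frac1{KT}\sum_{d=1}^{D'+1}\frac{\|\mathcal K_d\|_F^2}{d!\,s^{2d}}\le Cq. \tag{8}$$
Since $\mathcal K_0=0$, this proves the bound on $\mathsf{mse}_X$.

For the channel, apply (8) with one extra slot. If exactly one of the $Z$'s lies in slot $t_0$, and it is $\bar Z_{it_0}$, then
$$\operatorname{cum}(X_{k_0t_0},\bar Z_{it_0},\ldots)=\operatorname{cum}(\bar O_{ik_0},\ldots).$$
Hence $\|\mathcal K_{d+1}\|_F^2$, computed with $T+1$ slots, is at least $(T+1)(d+1)\|\operatorname{cum}(O,Z,\dots,Z)\|_F^2$, computed with $T$ slots. Since $A=A'O$ and $\|A'\|\le C$, the bound on $\mathsf{mse}_H$ also follows from (8).

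### 4) Diagram expansion

Call $0,1,\dots,d$ the *legs*, and put $\varepsilon_0=+$. Apply the law of total cumulance, conditioning on $O$. This gives a sum over partitions $\tau$ of the legs.

A block $B$ contributes only if its slot indices agree. Its conditional cumulant is then
$$c_B\sum_k\prod_{a\in B\setminus\{0\}}O^{\varepsilon_a}_{i_ak},\qquad c_B=\operatorname{cum}(x^{\varepsilon_a}:a\in B),$$
where $k$ is fixed to $k_0$ in the *root* block, which contains leg $0$.

Odd blocks vanish. A nonroot block of size two is constant because $OO^*=I$, so it makes the outer cumulant vanish. Thus only *admissible* partitions remain: all blocks are even, and nonroot blocks have size at least four.

If $\tau$ has $v$ blocks, define its excess by $\mathsf x=d+3-4v$. Equivalently, the root block contributes $|B|-2$ to $\mathsf x$, and each other block contributes $|B|-4$. Blocks of size at least six contain at most $3\mathsf x$ legs in total. Since $|c_B|\le(C|B|)^{|B|}$,
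$$\prod_B|c_B|^2\le C^d\Lambda^{6\mathsf x}. \tag{9}$$

Substitute $O=P+V$. Let $L$ be the set of legs that choose $P$, which we call *leaves*. Let $I_\pm$ be the legs that choose $V$, split by sign. Moments vanish unless $|I_+|=|I_-|=m$.

The Weingarten formula in monotone form [15], [16] states that, for $m\le\nu$,
$$\mathsf E\prod_{a\in I_+\cup I_-}V^{\varepsilon_a}_{i_ak_a}=\sum_{\rho,\gamma}\frac{(-1)^w}{\nu^{m+w}}\prod_{a\in I_+}P^\perp_{i_ai_{\pi(a)}}P^\perp_{k_{\rho(a)}k_a}.$$
Here $\rho:I_+\to I_-$ is a bijection. The sequence $\gamma$ consists of $w\ge0$ transpositions of $I_+$ whose larger elements are nondecreasing. The bijection $\pi$ is $\rho$ composed with their product. The series converges absolutely.

The weights factor over connected components, and a monotone sequence is determined by its restrictions to those components. By the moment–cumulant formula, the cumulant of the block products is therefore the same sum, restricted to pairs $(\rho,\gamma)$ that connect all the blocks.

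For each choice of signs we obtain
$$\mathcal K_d=\sum_{L,\tau,\rho,\gamma}\Big(\prod_Bc_B\Big)\frac{(-1)^w}{\nu^{m+w}}\;1_\tau(t)\,\Delta_\pi\,\mathcal U. \tag{10}$$
In this formula:

- $1_\tau(t)$ indicates that $t$ is constant on blocks.
- $\Delta_\pi=\prod_aP^\perp_{i_ai_{\pi(a)}}$.
- $\mathcal U$ is an array indexed by $k_0$ and $(i_a)_{a\in L}$. It is the sum, over one user label for each nonroot block, of $\prod_{a\in I_+}P^\perp_{k_{\rho(a)}k_a}\prod_{a\in L}P^{\varepsilon_a}_{i_ak_a}$, where $k_a$ is the label of the block containing $a$.

Let $\mathcal G$ be the multigraph whose vertices are the blocks and whose $m$ edges are the pairs of $\rho$. Let $\mathsf r$ be its number of components, and let $\mathsf g=m-v+\mathsf r$ be its cycle rank. Connectivity forces $w\ge\mathsf r-1$.

### 5) Near-orthogonality

We treat the sums in (10) in turn.

*Leaves.* Different sets $L$ give orthogonal arrays, since $PP^\perp=0$.

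*Partitions.* Group the slot tuples by their exact equality pattern $\tau'$. Blocks of size at most four cannot be split admissibly, so $\tau'$ has at most $\Lambda^{3\mathsf x(\tau')}$ admissible refinements. A given $\tau$ has at most $\Lambda^{2j}$ coarsenings with $j$ fewer blocks, and these have excess $\mathsf x+4j$. Cauchy–Schwarz therefore bounds the squared norm by a sum of squares over $\tau$, with weights
$$T^v\Lambda^{3\mathsf x}\sum_{j\ge0}(\Lambda^{14}/T)^j\le2T^v\Lambda^{3\mathsf x}.$$

*Pairings $\pi$.* The Gram matrix of the $\Delta_\pi$ has entries $\nu^{\#\text{cycles}(\pi^{-1}\pi')}$. Its row sums equal $\nu(\nu+1)\cdots(\nu+m-1)\le(2\nu)^m$, which bounds its operator norm.

*Transpositions.* For fixed $\pi$, the sequence $\gamma$ determines $\rho$. There are at most $\Lambda^{2w}$ sequences of length $w$. Apply Cauchy–Schwarz with weights $(2\Lambda^2)^w$, and then sum over $\gamma$ with $\rho$ fixed. This costs at most $2\sum_{w\ge\mathsf r-1}(2\Lambda^4/\nu^2)^w$.

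Together with (9), these bounds give
$$\|\mathcal K_d\|_F^2\le C^d\sum_{\varepsilon,L,\tau,\rho}\Lambda^{9\mathsf x+4(\mathsf r-1)}\,T^vK^{-m-2(\mathsf r-1)}\|\mathcal U\|_F^2. \tag{11}$$

### 6) The user sums

The next lemma is in the spirit of the graph-sum bounds of Mingo and Speicher [17]. It also records the gain from the small diagonal of $P$.

**Lemma 3.** *Let a connected multigraph have all degrees even and cycle rank $\ell$. Put $P$ or $P^{\mathsf T}$ on each edge. Sum the product of the corresponding matrix entries over all vertex labels in $\{1,\dots,K\}$. The result has modulus at most $Kq^\ell$.*

*Proof.* Follow an Euler tour, fixing the label of its starting vertex. At each step, multiply by the entry on the next edge. Sum out the label of the vertex just left if it will not be visited again. The partial result is a function of the labels still in use, and we track its $\ell^2$ norm.

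If the head of the edge is new and its tail is summed out, the norm does not increase, because $\|P\|\le1$. If the head is new and the tail is retained, the norm gains a factor $\sqrt q$, because rows of $P$ have norm at most $\sqrt q$. The same gain holds, by Cauchy–Schwarz, if the head is old and the tail is summed out. If the head is old and the tail is retained, the gain is $q$, because $|P_{kl}|\le q$.

Exactly $\ell$ steps have an old head, and exactly $\ell$ steps have a retained tail. The total gain is $q^\ell$. Finally, sum over the starting label. ∎

The quantity $\|\mathcal U\|_F^2$ factors over the components of $\mathcal G$. For a component with $m'$ edges and $\ell$ leaves, its factor is a graph sum on two copies of that component. Corresponding leaves are joined by an edge carrying $P$ or $P^{\mathsf T}$. In the root component, the two root blocks are also joined by an identity edge. All degrees are even.

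Expand each $P^\perp=I-P$ and contract the identity edges, deleting identity loops. Contracting all remaining nonleaf edges would leave $\ell$ edges, on one vertex for the root component and on two vertices otherwise. These operations never increase the cycle rank. By Lemma 3, the factor is therefore at most $4^{m'}$ times
$$\begin{cases}Kq^\ell&\text{for the root component},\\ Kq^{\ell-1}&\text{for another component with }\ell>0,\\ K^2&\text{for another component with }\ell=0.\end{cases} \tag{12}$$

### 7) Counting

Put $\lambda=Tq^2/K$, $\omega=1/(Kq^2)$ and $\theta=\max\{q,\omega^{1/3}\}$. Let a component have $v'$ blocks, excess $\mathsf x'$ and cycle rank $\mathsf g'$, so that $m'=v'-1+\mathsf g'$. We use (12), absorbing the factors $4^{m'}$ into $C^d$.

For the root component, counting legs gives $\ell=2v'-1+\mathsf x'-2\mathsf g'$. Including the normalization in (8), its weight is
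$$(KT)^{-1}T^{v'}K^{-m'}\cdot Kq^\ell=q\,\lambda^{v'-1}q^{\mathsf x'}\omega^{\mathsf g'}.$$

For any other component, $\ell=2v'+2+\mathsf x'-2\mathsf g'$. If $\ell>0$, its weight is
$$K^{-2}T^{v'}K^{-m'}\cdot Kq^{\ell-1}=\lambda^{v'}q^{1+\mathsf x'}\omega^{\mathsf g'}.$$
If $\ell=0$, its weight is $\lambda^{v'}q^{\mathsf x'}\omega^{\mathsf g'-1}$. In that case $\mathsf g'\ge2$, so $\mathsf g'-1\ge(\mathsf g'+1)/3$.

The product of all the weights is thus at most $q\,\lambda^{v-1}\theta^{\mathsf x+\mathsf g+\mathsf r-1}$.

For given $d$ and $\mathsf g$, there are at most $C^d\,d!\,\Lambda^{2\mathsf g}$ choices of $(\varepsilon,L,\tau,\rho)$. To see this, choose a spanning forest of $\mathcal G$, and order its trees and the legs in each block. There are at most $C^d$ such plane forests with $d+1$ legs, $d!$ ways to name the legs other than $0$, and $2^d$ choices of signs. The remaining edges can be chosen in at most $\Lambda^{2\mathsf g}$ ways. The unpaired legs other than $0$ form $L$.

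Since $d=4v+\mathsf x-3$, inequality (11) bounds the left side of (8) by
$$q\sum_{v,\mathsf r\ge1}\ \sum_{\mathsf x,\mathsf g\ge0}C^{4v+\mathsf x}\lambda^{v-1}(\Lambda^9\theta)^{\mathsf x}(\Lambda^2\theta)^{\mathsf g}(\Lambda^4\theta)^{\mathsf r-1}.$$
The hypotheses make $\lambda$ and $\Lambda^9\theta$ as small as needed. Each geometric series converges, which proves (8). ∎

## Appendix D: Proof of Theorem 3

We denoise the whole tensor before using the pilots. The spectral truncation follows an idea of Schramm and Steurer [18]. Assume $\epsilon<1$, and use about $K^{2+\epsilon}$ data slots and $K^\epsilon$ pilots. Constants here may depend on $\epsilon$.

*Denoising.* Let $\widehat{\mathbf B}$ be the average of $\mathbf C$ over disjoint pairs of data slots. View it as a matrix with row modes $1,3$ and column modes $2,4$. Each $\mathbf C$ is a sum of three outer products of vectors of norm $O(K)$. By Lemma 1, these vectors have second-moment matrices at most $CI$. The matrix Bernstein inequality [13] gives, with high probability,
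$$\|\widehat{\mathbf B}-\mathbf B\|\le\delta:=K^{-\epsilon/3}.$$

Discard the singular values of $\widehat{\mathbf B}$ below $2\delta$, obtaining $\widetilde{\mathbf B}$. Weyl's inequality and Lemma 2 give, with high probability,
$$\|\widetilde{\mathbf B}-\mathbf B\|\le3\delta,\qquad\|\widetilde{\mathbf B}\|_F^2\le4\|\mathbf B\|_F^2\le K^{1+o(1)}.$$

Choose an integer $J$ with $2^J\epsilon>1$, and put $M=K^{\epsilon/(2J)}$. In each of the four modes, project out the directions whose squared singular value in that mode's unfolding exceeds $M$. This removes $o(K)$ dimensions. Since $\|A\|\le C$, it changes the vectors $a_p$ by $o(1)$ for all but $o(K)$ users.

Divide the result by $\kappa b^4\vartheta^3$, and call it $\mathbf B^\circ$. It is bounded as a multilinear form. For a contraction in any single mode,
$$\|\mathbf B^\circ[u]\|_F^2\le CM\|u\|^2. \tag{13}$$
By Lemma 2, with high probability all but $o(K)$ users also satisfy
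$$\mathbf B^\circ[a_1,a_2,a_3]=a_4+o(1), \tag{14}$$
and likewise in the other modes.

*Contraction.* Estimate each $a_p$ by a ternary tree of depth $J$. The leaves are pilot correlations as in Section III, computed from disjoint blocks of pilots. Each internal node contracts $\mathbf B^\circ$ with its three children.

Condition on $H$ and the data slots. The children of a node are then independent. By Lemma 2 and (14), the mean of every node is the corresponding $a_p+o(1)$.

We show that a node at height $j$ has covariance at most $\Gamma_j+t_jI$, where $\Gamma_j\succeq0$ and
$$\Gamma_0=0,\quad t_0=CK^{-\epsilon},\qquad t_{j+1}=CMt_j^3,\qquad\operatorname{tr}\Gamma_{j+1}\le CM(t_j+\operatorname{tr}\Gamma_j).$$
Here $\operatorname{tr}\Gamma_j$ denotes a common bound over the nodes at height $j$.

The second-moment matrix of a parent is a positive trilinear function of those of its children. Bound each child's matrix by the outer product of its mean plus $\Gamma_j+t_jI$, and expand. The term with three means is removed by centering. By (13), the term with three copies of $t_jI$ is at most $CMt_j^3I$.

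Every other term has a mean or a $\Gamma_j$ in some mode. Apply (13) in that mode, and bound the other two matrices in operator norm. Such a term has trace at most $CM(t_j+\operatorname{tr}\Gamma_j)$. This proves the recursion.

For large $K$ we have $t_{j+1}\le t_j^2$, so $Kt_J\to0$. Also $\operatorname{tr}\Gamma_J\le CM^Jt_0\to0$. The root thus converges to $a_p$ in conditional mean square for all but $o(K)$ users. Projecting each column onto the ball of radius $2\sqrt\alpha$ gives $\mathsf{mse}_H\to0$. ∎
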